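# Blackwell optimality in decision processes with partial observation and long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decision processes with finitely many hidden states, actions and signals, whose transition probabilities may depend on the entire past. The influence of the past is measured by an exponent $\beta$. Roughly, an event that concerns the next $n$ stages, and is likely after one past, has probability at least $n^{-\beta}$ after every other past that ends in the same state.

We prove that if $\beta<1$, then the $n$-stage and discounted values have a common limit, and for every $\varepsilon>0$ some finite automaton is Blackwell $\varepsilon$-optimal. Both conclusions can fail when $\beta=1$. For controlled chains of infinite order whose possible transitions depend only on the current state and action, and have probabilities bounded away from zero, variations of order $o(k^{-1/2})$ suffice, and variations of order $k^{-1/2+o(1)}$ do not.

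## 1. Introduction

In a Markov decision process (MDP) with finitely many states and actions, a single strategy is optimal at all discount factors near one (Blackwell [3]). Rosenberg, Solan and Vieille [13] showed that this remains true, up to an arbitrarily small $\varepsilon$, when the state is hidden and only signals are observed. They also showed that the $n$-stage and discounted values have a common limit. Venel and Ziliotto [15] obtained pure $\varepsilon$-optimal strategies, and Chatterjee, Saona and Ziliotto [5] obtained finite automata.

Here we drop the Markov property. The law of the next state and signal may depend on all past states, actions and signals, as in models of accumulated wear or of habit. Some restriction is needed. The example of Lehrer and Sorin [8] shows that an unbounded hidden memory can destroy Blackwell $\varepsilon$-optimality. We ask how much memory can be allowed.

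We find a threshold. Take two pasts that end in the same state, and a statistician who tries to tell them apart from the next $n$ stages. Suppose that every test with non-negligible power has a false alarm probability of at least about $n^{-\beta}$. If $\beta<1$, we prove that the values converge and that finite automata are Blackwell $\varepsilon$-optimal. No irreducibility, stationarity or continuity is assumed. We also give an example with $\beta=1$ in which the values diverge and, for small $\varepsilon$, no strategy is Blackwell $\varepsilon$-optimal.

The usual way to handle memory is to take the past as the state variable. The existence theorems of [13] (Comment 8), [11], [12] and [15] then require compactness together with equicontinuity or nonexpansiveness. In effect, close pasts must give close payoffs, uniformly over strategies and horizons. Our hypothesis gives no such control: pasts that agree for a very long time may lead to almost singular futures. Finite-memory approximations for systems driven by noise of infinite order were recently obtained by Leon and Kara [9], when the influence of the past decays exponentially.

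For chains without control, the corresponding question is the uniqueness of the stationary law. Let $\mathrm{var}_k$ measure the influence on the next transition of what happened more than $k$ stages ago. For positive chains, uniqueness holds under the condition of Berbee [1], when $(\mathrm{var}_k)$ is square summable [6], and when $\mathrm{var}_k=o(k^{-1/2})$ [7]. It fails in general [4], even for variations in $\ell^{2+\eta}$ [2]. We show that, for nondegenerate transitions, the exponent $1/2$ also governs Blackwell optimality under control and partial observation.

Our proof starts from an invariant measure on beliefs, as in [12] and [15], and labels states by their long-run payoff, as in [5]. This gives a strategy that does well after *some* past. The task is to do well after *every* past. In $n$ stages there are $n$ opportunities for the process to start behaving as it would after the favorable past, and each has probability about $n^{-\beta}$. Comparisons of this kind are classical in the absence of control; see [14], [1] and [10]. With control and signals there is a new obstacle. The decision maker computes his beliefs from a wrong past, and the true signals may lead him to beliefs at which his strategy is useless. We overcome this with a randomized rule for starting over.

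Section 2 contains the model and the results. Section 3 gives the two counterexamples. Section 4 collects preliminary facts. Section 5 treats a stationary regime and is the main part of the proof. The general case follows in Section 6.

## 2. The model and the main results

We write $\Delta(M)$ for the set of Borel probability distributions over $M$.

A *decision process with partial observation* consists of finite sets $\Omega$, $A$ and $S$ of states, actions and signals, a payoff function $r:\Omega\times A\to[0,1]$, an initial distribution $\mu\in\Delta(\Omega)$, and a transition rule $q$. The rule assigns a distribution $q(\cdot\mid h,a)\in\Delta(S\times\Omega)$ to every action $a$ and every *path* $h=(\omega_1,a_1,s_1,\dots,\omega_n)$. The last state of $h$ is denoted by $\omega(h)$.

The decision maker knows these data. The state $\omega_1$ has law $\mu$. At stage $n$, after the path $h$, he chooses $a_n$ and earns $r_n=r(\omega_n,a_n)$. Then $(s_n,\omega_{n+1})$ is drawn from $q(\cdot\mid h,a_n)$, and he observes only $s_n$.

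A *strategy* maps each sequence $(a_1,s_1,\dots,a_{n-1},s_{n-1})$ to $\Delta(A)$. An *automaton* is a pure strategy given by a finite set of memory states, an initial one, an action for each memory state, and a rule that updates the memory state after each signal. Set $\bar r_n=(r_1+\dots+r_n)/n$ and
$$\gamma_n(\sigma)=\mathbf E_\sigma[\bar r_n],\qquad \gamma_\lambda(\sigma)=\mathbf E_\sigma\Big[(1-\lambda)\sum_{n\ge1}\lambda^{n-1}r_n\Big].$$
Let $v_n$ and $v_\lambda$ be the suprema of these quantities over $\sigma$.

**Definition 1** ([13]). The process has the *value* $v$ if $\lim_{n\to\infty}v_n=\lim_{\lambda\to1}v_\lambda=v$. A strategy $\sigma$ is *Blackwell $\varepsilon$-optimal* if $\gamma_n(\sigma)\ge v_n-\varepsilon$ for all large $n$, and $\gamma_\lambda(\sigma)\ge v_\lambda-\varepsilon$ for all $\lambda$ near one.

A path is *feasible* if it has positive probability under some strategy. States that lie on no feasible path are discarded. For feasible $h$, let $\mathbf P_{h,\sigma}$ be the law of the play that follows $h$ when the decision maker starts $\sigma$ afresh. Stages are renumbered, so that $\omega_1=\omega(h)$. Let $\mathcal F_n$ be the algebra generated by $(\omega_1,a_1,s_1,\dots,\omega_{n+1})$.

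**Definition 2.** For $p\ge1$, let $C_n(p)\in[1,\infty]$ be the least $C$ such that
$$\mathbf P_{h',\sigma}(E)^p\le C\,\mathbf P_{h,\sigma}(E)\tag{1}$$
for all feasible $h,h'$ with $\omega(h)=\omega(h')$, all strategies $\sigma$, and all $E\in\mathcal F_n$. The *memory exponent* of the process is
$$\beta=\inf_{p\ge1}\ \liminf_{n\to\infty}\frac{\log C_n(p)}{\log n}.$$

By Jensen's inequality, (1) is preserved by averaging. It is therefore enough to check it for pure strategies. A finite MDP with partial observation has $C_n(1)=1$ and $\beta=0$.

**Theorem 1.** *If $\beta<1$, the process has a value $v$. Moreover, for every $\varepsilon>0$ there is an automaton $\alpha$ that is Blackwell $\varepsilon$-optimal and satisfies $\mathbf E_\alpha[\liminf_n\bar r_n]\ge v-\varepsilon$.*

**Theorem 2.** *There is a process with $\beta=1$ for which neither $(v_n)$ nor $(v_\lambda)$ converges, and which has no Blackwell $\varepsilon$-optimal strategy for small $\varepsilon>0$.*

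We next give a criterion in terms of one-stage transitions. Call the process *nondegenerate* if there are $R\subset\Omega\times A\times S\times\Omega$ and $\delta>0$ such that, for every feasible $h$,
$$q(s,\omega'\mid h,a)\ge\delta\ \text{ if }(\omega(h),a,s,\omega')\in R,\qquad q(s,\omega'\mid h,a)=0\ \text{ otherwise}.$$
The set $R$ is arbitrary, so traps and periodicity are allowed.

Consider all actions $a$ and all feasible $h,h'$ that end with the same $k$ transitions (with the same state, if $k=0$). Let $\mathrm{var}_k$ be the supremum of $\|q(\cdot\mid h',a)-q(\cdot\mid h,a)\|_1$. Let $D_k$ be the supremum of the relative entropy of $q(\cdot\mid h',a)$ with respect to $q(\cdot\mid h,a)$. In a nondegenerate process, $D_k\le\mathrm{var}_k^2/\delta$.

**Theorem 3.** (a) *The conclusions of Theorem 1 hold for every nondegenerate process such that*
$$\liminf_{n\to\infty}\frac{D_0+\dots+D_{n-1}}{\log n}<1.$$
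*In particular, they hold for every nondegenerate process with $\mathrm{var}_k=o(k^{-1/2})$.*

(b) *There is a nondegenerate process with $\mathrm{var}_k\le k^{-1/2+o(1)}$ for which neither $(v_n)$ nor $(v_\lambda)$ converges, and which has no Blackwell $\varepsilon$-optimal strategy for small $\varepsilon>0$.*

**Comment 1.** Theorem 1 applies to MDPs with partial observation on an arbitrary measurable state space, with $A$ and $S$ finite. Let $\Omega$ be a finite measurable partition of the state space such that the payoff depends only on the cell and the action. The law of the play after a path is an average of the laws from the points of its last cell. Thus $\beta<1$ as soon as (1) holds for any two points of a cell, with $C=O(n^\theta)$ and $\theta<1$.

For instance, (1) holds with $p=1$ and a constant $C$ if the one-stage laws of the signal and the next state, from any two points of a cell, have uniformly bounded ratios.

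**Comment 2.** If the process is nondegenerate and $\sum_kD_k<\infty$, Pinsker's inequality shows that pasts which agree for a long time have futures that are close in total variation. This is the situation covered by Comment 8 of [13].

Theorem 1 is not confined to it. Suppose that the signals are independent, and that $s_t=1$ with probability $\frac12+\frac1{4\sqrt t}$ and $s_t=0$ otherwise. Then $D_k\le1/(3k+3)$, so Theorem 3(a) applies. The law of the signals from stage $t$ on converges weakly, as $t\to\infty$, to that of a fair coin. By Kakutani's theorem it is singular to this limit for every $t$. Hence these laws are not relatively compact in total variation.

**Open problems.** Theorem 3 does not decide the case $\mathrm{var}_k\le c\,k^{-1/2}$ with a large constant $c$. We also do not know whether, among processes with $\beta=1$, a condition such as $\sum_n1/C_n(1)=\infty$ is sufficient.

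## 3. Two examples

Call a process with one action and one signal *swinging* if there are $c>0$ and positive integers $m_i,n_i$ with $n_i/m_i\to\infty$ such that
$$(-1)^i\big(\mathbf E[r_t]-\tfrac12\big)\ge c\qquad\text{for }m_i\le t\le n_i .$$
Consider the horizon $n_i$, or the discount factor $1-(m_in_i)^{-1/2}$. The payoff is at least $\frac12+c-o(1)$ for even $i$, and at most $\frac12-c+o(1)$ for odd $i$.

Now add an initial state with two actions. One starts the swinging process. The other leads to an absorbing state with payoff $\frac12$. In the new process the values tend to $\frac12$ along odd $i$, and are at least $\frac12+c-o(1)$ along even $i$. A strategy that starts the swinging process with probability $\rho$ loses at least $\rho c-o(1)$ along odd $i$, and at least $(1-\rho)c-o(1)$ along even $i$. Hence it is not Blackwell $\varepsilon$-optimal for $\varepsilon<c/2$.

This addition does not affect the bounds on $C_n(p)$ and $\mathrm{var}_k$ obtained below. So it is enough to construct swinging processes.

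**Proof of Theorem 2.** A *tape* is a sequence $z\in\{-1,0,1\}^{\mathbf N}$ with infinitely many nonzero entries. The state $\omega_t\in\{-1,1\}$ is the first nonzero entry of the current tape, and the payoff is $(1+\omega_t)/2$. The initial tape $(c_j)_{j\ge1}\in\{-1,1\}^{\mathbf N}$ is specified below.

At each stage, independently, at most one operation is performed. For each $j\ge1$:

- With probability $2^{-j^2-1}$, the first $j$ entries are set to zero. This is an *erasure* of level $j$.
- With probability $2^{-j-2}\,2^{-j^2-1}$, they are replaced by a uniform element of $\{-1,0,1\}^j$. This is a *writing* of level $j$.

The transition rule is the conditional law of the next state given the past states.

*The process is swinging.* The probability that the last operation of level at least $j$ before stage $t$ is a writing is at most $2^{-j-2}$. Hence, with probability at least $3/4$, this happens for no $j$. In that case $\omega_t=c_{J_t+1}$, where $J_t$ is the highest level used before stage $t$ (zero if there is none).

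The variables $J_t$ are finite and increase to infinity a.s., and their law does not depend on $(c_j)$. Starting from $j_0=0$, choose successively $m_i$, $n_i=im_i$ and $j_i>j_{i-1}$ so that
$$\mathbf P(J_{m_i}\ge j_{i-1}\text{ and }J_{n_i}<j_i)\ge7/8 .$$
Set $c_j=(-1)^i$ for $j_{i-1}<j\le j_i$. Then $\mathbf P(\omega_t=(-1)^i)\ge5/8$ for $m_i\le t\le n_i$.

*The memory exponent.* Let $z,z'$ be tapes with the same first nonzero entry. Let $E\in\mathcal F_n$ have probability $e>0$ from $z'$, and put $J=\lceil\sqrt{\log_2(2n/e)}\,\rceil$. At any given stage, an operation of level above $J$ has probability at most $2^{-J^2}\le e/(2n)$.

Let $E'$ be the event that $E$ occurs and that no operation of level above $J$ is performed at stages $2,\dots,n$. From $z'$ it has probability at least $e/2$. So there is a tape $z''$ such that $E'$ has conditional probability at least $e/2$ given that the second tape is $z''$. This conditional probability depends only on the first $J$ entries of $z''$ and on its first nonzero entry after them.

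From $z$, a writing of level $J+1$ at the first stage reproduces these data with probability at least
$$2^{-(J+1)^2-J-4}\,3^{-J-1}=2^{-J^2-O(J)} .$$
For every $\eta\in(0,1)$, this is at least $c_\eta(e/n)^{1+\eta}$, where $c_\eta>0$ depends only on $\eta$. Thus $E$ has probability at least $\frac12c_\eta e^3n^{-1-\eta}$ from $z$.

The law of the play after a feasible path is an average of the laws from tapes. Hence $C_n(3)\le2n^{1+\eta}/c_\eta$, and $\beta\le1$. By Theorem 1, $\beta=1$. $\square$

The second example adapts the cascades of majorities in [4] and [2].

**Proof of Theorem 3(b).** The state is $(z_t,\xi_t)\in\{0,1\}\times\{-1,1\}$, and the payoff is $(1+\xi_t)/2$. Let $K_t$ be the number of consecutive zeros at the end of $z_1,\dots,z_{t-1}$. For a large integer $M$ and $j\ge0$, set
$$\eta_j=2^{-j^2-1},\qquad L_j=M\,2^{2j^2+10j}.$$
Let $c_j(t)=(-1)^j$ if $t\le2L_j$. For $t>2L_j$, let $c_j(t)$ be the sign of
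$$\sum_{i=t-L_j}^{t-1}\xi_i\mathbf 1\{K_i=j+1\},$$
where the sign of zero is $1$. Given the past, $z_t$ and $\xi_t$ are independent, $z_t$ is uniform, and $\xi_t$ has mean $\eta_jc_j(t)$ with $j=K_t$. Every transition has probability at least $1/8$.

*The variations.* Let two paths share their last $k$ states, and let $j(k)$ be the least $j$ with $2L_j>k$. If $K_t<j(k)$ for one of them, the next state has the same law after both. Otherwise both means are at most $\eta_{j(k)}$ in absolute value. Hence $\mathrm{var}_k\le2\eta_{j(k)}\le k^{-1/2+o(1)}$.

*The process is swinging.* Fix $J\ge1$ and put $c=(-1)^J$. For $0\le j\le J$, let $t_j=2L_{J-1}+\sum_{i=j}^{J-1}L_i$, and let $e_j$ be the maximum of $\mathbf P(c_j(t)\ne c)$ over $t_j<t\le2L_J$. Then $e_J=0$ and $t_0\le4L_{J-1}$.

Let $j<J$ and $t_j<t\le2L_J$. We have $c_j(t)=c$ if the following three events occur in the window $t-L_j\le i<t$.

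1. $c_{j+1}(i)=c$ for all $i$. This fails with probability at most $L_je_{j+1}$.
2. At least $L_j2^{-2j-4}$ indices satisfy $K_i=j+1$. Indices spaced by $j+2$ give at least $L_j2^{-j-1}$ independent trials, each with success probability $2^{-j-2}$. By Chernoff's bound, this event fails with probability at most $\exp(-L_j2^{-2j-6})$.
3. The martingale sum $c\sum_i(\xi_i-\eta_{j+1}c_{j+1}(i))\mathbf 1\{K_i=j+1\}$ exceeds $-\eta_{j+1}L_j2^{-2j-4}$. By the Azuma–Hoeffding inequality, this fails with probability at most $\exp(-M2^{2j-13})$.

Thus $e_j\le L_je_{j+1}+2\exp(-M2^{2j-13})$, and
$$e_0\le2\sum_{j\ge0}L_0\cdots L_{j-1}\exp(-M2^{2j-13}).$$
The right-hand side does not depend on $J$. It tends to zero as $M\to\infty$, because $L_0\cdots L_{j-1}\le M^j2^{2j^3+10j^2}$. Choose $M$ so that it is at most $1/16$. For $4L_{J-1}<t\le2L_J$ we get
$$c\,\mathbf E[\xi_t]\ge\eta_0\big(\tfrac12-2e_0\big)-\tfrac12\eta_1\ge\tfrac1{16}.$$
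Since $L_J/L_{J-1}\to\infty$, the process is swinging. $\square$

## 4. Preliminaries

The first lemma reduces Theorem 3(a) to Theorem 1.

**Lemma 1.** (a) *If $\beta<1$, the process is nondegenerate.*

(b) *If the process is nondegenerate, then $\beta\le\liminf_n(D_0+\dots+D_{n-1})/\log n$.*

**Proof.** (a) Since $C_n(p)$ is nondecreasing in $n$, we have $C_1(p)<\infty$ for some $p$. Let $R$ be the finite set of transitions that have positive probability after at least one feasible path. By (1), each of them has probability bounded away from zero after all feasible paths that end in its starting state.

(b) Let $\eta>0$ and $c=\eta(1+\eta)\delta^{-\eta}$. For $0<z\le1/\delta$,
$$z^{1+\eta}-1-(1+\eta)(z-1)\le c\,(z\log z-z+1).$$
Indeed, both sides vanish to first order at $z=1$, and their second derivatives are ordered. Hence, if $q'$ and $q$ are two of the distributions compared in the definition of $D_k$,
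$$\sum q'\,(q'/q)^\eta\le1+cD_k .$$

Let $W$ be the density of $\mathbf P_{h',\sigma}$ with respect to $\mathbf P_{h,\sigma}$ on $\mathcal F_n$. Conditioning stage by stage gives $\mathbf E_{h',\sigma}[W^\eta]\le\exp(c\sum_{k<n}D_k)$. With $p=1+1/\eta$, Hölder's inequality gives
$$\mathbf P_{h',\sigma}(E)^p\le\mathbf P_{h,\sigma}(E)\,\mathbf E_{h',\sigma}[W^\eta]^{1/\eta}.$$
Thus $\log C_n(p)\le(1+\eta)\delta^{-\eta}\sum_{k<n}D_k$. Let $\eta\to0$. $\square$

From now on $\beta<1$. We fix $R$ and $\delta$ as in Lemma 1(a). We also fix $p\ge1$, $\theta\in(0,1)$ and an infinite set $\mathcal N$ of integers such that $C_n(p)\le n^\theta$ for $n\in\mathcal N$.

*Continuations.* A feasible path $h$ defines a *continuation*. It consists of the state $\omega(h)$ and of the distributions $q(\cdot\mid hg,a)$, where $a\in A$ and $g$ is a path from $\omega(h)$ with transitions in $R$. Continuations with a given state lie in a countable product of simplices. Let $X$ be the closure of the set of all continuations in the disjoint union of these products. It is compact and metrizable.

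Each $x\in X$ is itself a process. Its initial state $\omega(x)$ is locally constant in $x$. It gives probability at least $\delta$ to the transitions in $R$, and zero to the others. We write $q_x(\cdot\mid a)$ for the law of its first transition, $\mathbf P_{x,\sigma}$ for the law of the play, and $\gamma_n(x,\sigma)=\mathbf E_{x,\sigma}[\bar r_n]$. By continuity,
$$\mathbf P_{x',\sigma}(E)^p\le n^\theta\,\mathbf P_{x,\sigma}(E)\qquad\text{if }\omega(x)=\omega(x'),\ n\in\mathcal N,\ E\in\mathcal F_n.\tag{2}$$
After a transition $(\omega(x),a,s,\omega')\in R$, what remains of $x$ is a point $x[a,s,\omega']\in X$, which depends continuously on $x$. Along a play we set $x_{t+1}=x_t[a_t,s_t,\omega_{t+1}]$.

*Beliefs.* Let $B=\Delta(X)$, with the weak topology. For $b\in B$, $\mathbf P_{b,\sigma}$ is the law obtained by drawing $x_1$ from $b$. The original process corresponds to a belief $b^\circ$ with finite support. For bounded Borel $f$, put
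$$Q_{a,s}f(x)=\sum_{\omega':\,(\omega(x),a,s,\omega')\in R}q_x(s,\omega'\mid a)\,f(x[a,s,\omega']).$$
This operator preserves continuity. The signal $s$ has probability $\psi(s\mid b,a)=\int Q_{a,s}1\,db$. The updated belief $b^{a,s}$ is defined by
$$\psi(s\mid b,a)\int f\,db^{a,s}=\int Q_{a,s}f\,db,\tag{3}$$
and by $b^{a,s}=b$ if $\psi(s\mid b,a)=0$.

Set $b_1=b$ and $b_{t+1}=b_t^{a_t,s_t}$. Under $\mathbf P_{b,\sigma}$, $b_t$ is the conditional law of $x_t$ given the observations. The operators
$$P_aF(b)=\sum_s\psi(s\mid b,a)F(b^{a,s})$$
preserve continuity, and $r(b,a)=\int r(\omega(x),a)\,b(dx)$ is continuous in $b$.

*Secured payoffs.* A continuous function $f:X\to[0,1]$ is *secured* by an automaton $\alpha$ if there is a constant $K$ such that, for all $x$ and $n$,
$$\gamma_n(x,\alpha)\ge f(x)-K/n\qquad\text{and}\qquad\mathbf E_{x,\alpha}\big[\liminf_m\bar r_m\big]\ge f(x).$$
The zero function is secured. Define
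$$u(b)=\sup\Big\{\int f\,db:\ f\text{ is secured by some automaton}\Big\}.$$

**Lemma 2.** *The function $u$ is lower semicontinuous, and $P_au\le u$ for every $a$.*

**Proof.** The function $u$ is a supremum of continuous functions. Suppose that $f_s$ is secured by $\alpha_s$, for each $s\in S$. Then $\sum_sQ_{a,s}f_s$ is secured by the automaton that plays $a$ and switches to $\alpha_s$ after the signal $s$. By (3),
$$u(b)\ge\sum_s\psi(s\mid b,a)\int f_s\,db^{a,s}.$$
Take the supremum over each $f_s$. $\square$

## 5. The stationary case

Call $\pi\in\Delta(B\times A)$ *invariant* if $\int P_aF(b)\,d\pi=\int F(b)\,d\pi$ for every continuous $F$. In this section we prove that automata do as well as any stationary regime.

**Proposition 1.** *If $\pi$ is invariant, then $\int r(b,a)\,d\pi\le\int u(b)\,d\pi$.*

Write $\pi(db,a)=m(db)\varphi(a\mid b)$, with $\varphi$ Borel. Let $\sigma_b$ be the strategy that computes $(b_t)$ from $b_1=b$ and draws $a_t$ from $\varphi(\cdot\mid b_t)$. We will also use $\sigma_b$ when $x_1$ does not have law $b$. In that case $b_t$ is only a *computed belief*, and is not the true posterior.

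Fix $\varepsilon\in(0,1)$, and let $\Lambda$ be the set of multiples of $\varepsilon$ in $[0,1]$. For $\ell\in\Lambda$, define
$$G(x,b)=\mathbf E_{x,\sigma_b}\big[\limsup_n\bar r_n\big],\qquad Z_\ell(b)=\big\{\omega:\ b\{x:\omega(x)=\omega,\ G(x,b)\ge\ell\}>0\big\}.$$
For an integer $k\ge1$, let $N_k$ be the set of beliefs $b$ such that, for all $\ell\in\Lambda$ and all $\omega\in Z_\ell(b)$,
$$\mathbf P_{b,\sigma_b}\Big(\omega_1=\omega,\ \ \sum_{t=1}^j(r_t-\ell+\varepsilon)\ge-k\ \text{ for all }j\Big)\ge\frac1k.\tag{4}$$
The sets $N_k$ are Borel and increase with $k$. Let $I_t^k$ be the number of stages $j\le t$ with $b_j\notin N_k$.

**Lemma 3.** *We have $\iint G(x,b)\,b(dx)\,m(db)=\int r\,d\pi$. Moreover, there is a Borel set $B^*$ with $m(B^*)=1$ such that every $b\in B^*$ has the following properties.*

(i) *If $\varphi(a\mid b)>0$, then $b^{a,s}\in B^*$ for every $s$.*

(ii) *If $\omega\in Z_\ell(b)$, $\varphi(a\mid b)>0$ and $(\omega,a,s,\omega')\in R$, then $\psi(s\mid b,a)>0$ and $\omega'\in Z_\ell(b^{a,s})$.*

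(iii) *For some $k$, we have $b\in N_k$ and $\sup_t(I_t^k-\varepsilon t)<\infty$, $\mathbf P_{b,\sigma_b}$-a.s.*

**Proof.** Draw $b_1$ from $m$, draw $x_1$ from $b_1$, and play $\sigma_{b_1}$. By invariance, $(b_t)$ and $(x_t,b_t)$ are stationary Markov chains. By Birkhoff's theorem, $\bar r_n$ has an a.s. limit, whose mean is $\int r\,d\pi$.

The conditional expectation of this limit, given everything up to $(x_t,b_t)$, is $G(x_t,b_t)$. A bounded martingale whose terms have the same law is constant in time, since its increments are orthogonal. Hence
$$\lim_n\bar r_n=G(x_1,b_1)=G(x_2,b_2)\quad\text{a.s.}\tag{5}$$
This proves the first assertion.

By (5), the following holds for $m$-a.e. $b$ and every $a$ with $\varphi(a\mid b)>0$. For $b$-a.e. $x$, we have $G(x[a,s,\omega'],b^{a,s})=G(x,b)$ whenever $(\omega(x),a,s,\omega')\in R$. For $(\omega,a,s,\omega')\in R$, (3) then gives
$$\psi(s\mid b,a)\,b^{a,s}\{x':\omega(x')=\omega',\ G(x',b^{a,s})\ge\ell\}\ge\delta\,b\{x:\omega(x)=\omega,\ G(x,b)\ge\ell\}.$$
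So (ii) holds for $m$-a.e. $b$.

Again by (5), for $m$-a.e. $b$ and every $\omega\in Z_\ell(b)$, the event $\{\omega_1=\omega,\ \lim\bar r_n\ge\ell\}$ has positive probability under $\mathbf P_{b,\sigma_b}$. On this event the sums in (4) are bounded below. Hence $m(\bigcup_kN_k)=1$.

The argument that gave (5), applied to the chain $(b_t)$, shows that $I^k_t/t$ converges a.s. to a function $d_k(b_1)$. These functions decrease with $k$, and $\int d_k\,dm=1-m(N_k)\to0$. For $m$-a.e. $b$ we can therefore choose $k$ with $b\in N_k$ and $d_k(b)<\varepsilon$. This gives (iii).

Let $B'$ be a Borel set of full measure on which (ii) and (iii) hold. The set $B^*$ of all $b$ such that $\mathbf P_{b,\sigma_b}(b_t\in B'\text{ for all }t)=1$ has full measure, is contained in $B'$, and satisfies (i). $\square$

Let $b\in B^*$, and let $x$ be *any* point of $X$ with $\omega(x)\in Z_\ell(b)$. By (i), (ii) and induction, under $\mathbf P_{x,\sigma_b}$ we have
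$$b_t\in B^*\quad\text{and}\quad\omega_t\in Z_\ell(b_t)\qquad\text{for all }t.\tag{6}$$
Moreover, the observed sequence up to each stage has positive probability under $\mathbf P_{b,\sigma_b}$.

The next proposition is the central step. A *round* from $b$ consists of playing $\sigma_b$ for $\tau$ stages, where $\tau\ge1$ is bounded. After each stage, the decision to end the round is based on the observations and on a private random variable.

**Proposition 2.** *For every $b\in B^*$ there is a round from $b$ such that*
$$\mathbf E_{x,\sigma_b}\Big[\sum_{t=1}^{\tau}(r_t-\ell+4\varepsilon)\Big]\ge0$$
*for all $\ell\in\Lambda$ and all $x\in X$ with $\omega(x)\in Z_\ell(b)$.*

The rule $\tau$ has two tasks. It must end the round before the computed belief has spent much time outside $N_k$. It must also leave a fair chance of completing the round from every stage at which the computed belief is in $N_k$. A fixed threshold need not do the second, because the true signals might keep the process just below it. We use a random threshold.

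**Proof.** *Step 1: definition of the round.* Take $k$ as in Lemma 3(iii), and write $I_t=I_t^k$. Choose $\zeta\in(0,\frac12)$ so small that
$$\frac{\log(2k)}{\log(1/(2\zeta))}\le\frac{1-\theta}2 .$$
Next choose $K>0$ so that the event $F=\{I_t>\varepsilon t+K\text{ for some }t\}$ satisfies $\mathbf P_{b,\sigma_b}(F)\le\zeta$. Set $k'=1+(k+1)/\varepsilon$, and choose $n\in\mathcal N$, $n\ge2$, with
$$(K+2)\,k'(2k)^p\,n^{-(1-\theta)/2}\le\varepsilon.\tag{7}$$
Finally let $\kappa=\log n/\log(1/(2\zeta))$. Then
$$(2\zeta)^\kappa=1/n,\qquad(2k)^\kappa\le n^{(1-\theta)/2}.\tag{8}$$

Define functions of the observations by
$$M_t=\zeta+\mathbf P_{b,\sigma_b}(F\mid a_1,s_1,\dots,a_{t-1},s_{t-1}),\qquad w_t=\Big(\frac{M_1}{\max_{j\le t}M_j}\Big)^{\kappa}.$$
On sequences of $\mathbf P_{b,\sigma_b}$-probability zero, put $M_t=1$. Note that $M_1\le2\zeta$, that $w_1=1$, and that $(w_t)$ is nonincreasing. Let $U$ be uniform on $(0,1)$ and independent of the play, and set
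$$\tau=\max\{t\le n:\ w_t\ge U\}.$$
Since $w_{t+1}$ is known at the end of stage $t$, this defines a round. It does not depend on $x$ or $\ell$.

Now fix $\ell$ and $x$ with $\omega(x)\in Z_\ell(b)$. Write $\mathbf P$ and $\mathbf E$ for probability and expectation under $\mathbf P_{x,\sigma_b}$ and $U$. For the analysis, we let $\sigma_b$ run for all $n$ stages. Given the play, the event $\{\tau\ge t\}$ has probability $w_t$, for $t\le n$. In particular,
$$\mathbf E[\tau]\ge n\,\mathbf E[w_n].\tag{9}$$

*Step 2: the stages with $b_t\notin N_k$.* If $I_t>\varepsilon t+K$, then $M_t\ge1$, and so $w_t\le1/n$ by (8). Hence $I_\tau\le\varepsilon\tau+K$ unless $U\le1/n$. Since $I_\tau\le n$,
$$\mathbf E[I_\tau]\le\varepsilon\,\mathbf E[\tau]+K+1.\tag{10}$$

*Step 3: critical stages.* Put $V_0=0$ and
$$V_t=\sum_{j=1}^t(r_j-\ell+2\varepsilon)+I_t .$$
The increment $V_t-V_{t-1}$ is at least $-1$, and it is nonnegative if $b_t\notin N_k$. Call stage $t$ *critical* if
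$$b_t\in N_k\qquad\text{and}\qquad V_{t-1}\le1+\min_{0\le j\le t-1}V_j .$$
The running minimum of $V$ can fall only at a critical stage, and then by at most one. Let $Y$ be the number of critical stages $t\le\tau$. Stage 1 is critical, so
$$V_\tau\ge-Y\qquad\text{and}\qquad Y\ge1.\tag{11}$$

*Step 4: each critical stage offers a chance of success.* For $t\le n$, let $E_t$ be the event that, for all $j$ with $t\le j\le n$,
$$\sum_{i=t}^j(r_i-\ell+\varepsilon)\ge-k\qquad\text{and}\qquad M_j\le2kM_t .$$
Fix a path $(\omega_1,a_1,s_1,\dots,\omega_t)$ of positive $\mathbf P$-probability for which $b_t\in N_k$. Once this path is fixed, $E_t$ is an event of the subsequent play, and it belongs to $\mathcal F_n$.

We first evaluate this event under $\mathbf P_{b_t,\sigma_{b_t}}$. This is the conditional law of the subsequent play under $\mathbf P_{b,\sigma_b}$, given the observations made so far. By (6), $\omega_t\in Z_\ell(b_t)$. So by (4), with probability at least $1/k$ the subsequent play starts at the state $\omega_t$ and satisfies the first condition in $E_t$. Under the same law, $(M_j)_{j\ge t}$ is a positive martingale. By the maximal inequality, the second condition fails with probability at most $1/(2k)$. Consequently, there is $x'\in X$ with $\omega(x')=\omega_t$ and
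$$\mathbf P_{x',\sigma_{b_t}}(E_t)\ge1/(2k).$$

The true conditional law of the subsequent play is $\mathbf P_{x_t,\sigma_{b_t}}$, and $\omega(x_t)=\omega(x')$. By (2),
$$\mathbf P(E_t\mid\omega_1,a_1,s_1,\dots,\omega_t)\ge(2k)^{-p}n^{-\theta}\qquad\text{on }\{b_t\in N_k\}.\tag{12}$$

*Step 5: counting.* Suppose that $E_t$ occurs. Then $\max_{j\le n}M_j\le2k\max_{j\le t}M_j$, so (8) gives
$$w_n\ge n^{-(1-\theta)/2}\,w_t.\tag{13}$$
Also, $V_j\ge V_{t-1}-k+\varepsilon(j-t+1)$ for $t\le j\le n$. If a stage $t'$ with $t<t'\le n$ is critical, then $V_{t'-1}\le1+V_{t-1}$, and hence $t'-t\le(k+1)/\varepsilon$.

It follows that, along any play, there are at most $k'$ stages $t\le n$ such that $t$ is critical and $E_t$ occurs. Both $w_t$ and the event that $t$ is critical are determined by the path up to $\omega_t$. Using (13) and then (12), we obtain
$$\begin{aligned}
k'\,\mathbf E[w_n]&\ge\sum_{t\le n}\mathbf E\big[w_n\mathbf 1\{t\text{ critical}\}\mathbf 1_{E_t}\big]\\
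&\ge(2k)^{-p}n^{-(1+\theta)/2}\sum_{t\le n}\mathbf E\big[w_t\mathbf 1\{t\text{ critical}\}\big]\\
&=(2k)^{-p}n^{-(1+\theta)/2}\,\mathbf E[Y].
\end{aligned}$$
By (9) and (7), this gives $(K+2)\mathbf E[Y]\le\varepsilon\,\mathbf E[\tau]$. Finally, by (10) and (11),
$$\begin{aligned}
\mathbf E\Big[\sum_{t=1}^\tau(r_t-\ell+2\varepsilon)\Big]&=\mathbf E[V_\tau]-\mathbf E[I_\tau]\\
&\ge-(K+2)\mathbf E[Y]-\varepsilon\,\mathbf E[\tau]\ \ge\ -2\varepsilon\,\mathbf E[\tau].\qquad\square
\end{aligned}$$

We now chain rounds together and remove the randomization. The *type* of a belief $b$ is the family $T(b)=(Z_\ell(b))_{\ell\in\Lambda}$. Let $\mathcal T$ be the finite set of types of the beliefs in $B^*$. For $T=(T_\ell)_{\ell\in\Lambda}\in\mathcal T$, define
$$f_T(x)=\max\big(\{0\}\cup\{\ell-6\varepsilon:\ \omega(x)\in T_\ell\}\big).$$
This function depends only on $\omega(x)$, so it is continuous.

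**Proposition 3.** *For every $T\in\mathcal T$, the function $f_T$ is secured by an automaton.*

**Proof.** For each $T\in\mathcal T$, choose $b^T\in B^*$ of type $T$, and a round from $b^T$ as in Proposition 2. Let $\bar n$ bound the lengths of all these rounds.

Define a strategy $\rho_T$ as follows. Play the round from $b^T$. When a round ends, find the type $T'$ of the computed belief, replace that belief by $b^{T'}$, and play the round from $b^{T'}$ with fresh randomization.

Suppose that $\omega(x)\in T_\ell$. By (6), under $\mathbf P_{x,\rho_T}$ the state belongs at every stage to the $\ell$-component of the type of the computed belief. Hence the totals of $r_t-\ell+4\varepsilon$ over the successive rounds have nonnegative conditional expectations. They are bounded by $5\bar n$ in absolute value.

The first $L$ stages consist of at most $L$ complete rounds and fewer than $\bar n$ other stages. So if $\bar r_L<\ell-5\varepsilon$, one of the first $L$ partial sums of these totals is below $\bar n-\varepsilon L$, provided $L>\bar n/\varepsilon$. By the Azuma–Hoeffding inequality, there is $c>0$ such that, for all large $L$,
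$$\mathbf P_{x,\rho_T}(\bar r_L<\ell-5\varepsilon)\le e^{-cL}\qquad\text{whenever }\omega(x)\in T_\ell .$$

Choose $L\in\mathcal N$ so large that this holds and $L^\theta|\Lambda||\Omega|e^{-cL}\le\varepsilon^p$. For each state $\omega$, fix one point $x^\omega\in X$ with $\omega(x^\omega)=\omega$. Generate all the random choices of $\rho_T$ from a sequence of independent uniform variables, in such a way that actions with $\varphi$-probability zero are never used. Each value of this sequence gives a pure strategy. By averaging, one of these pure strategies, say $\sigma^T$, satisfies
$$\mathbf P_{x^\omega,\sigma^T}(\bar r_L<\ell-5\varepsilon)\le|\Lambda||\Omega|e^{-cL}\qquad\text{for all }\ell\in\Lambda\text{ and }\omega\in T_\ell .$$
By (2), the same event has probability at most $\varepsilon$ under $\mathbf P_{x,\sigma^T}$, for *every* $x$ with $\omega(x)\in T_\ell$. Since payoffs are nonnegative,
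$$\gamma_L(x,\sigma^T)\ge\ell-6\varepsilon\qquad\text{whenever }\omega(x)\in T_\ell.\tag{14}$$

Under $\sigma^T$, the type $T'\in\mathcal T$ of the computed belief after $L$ stages is a function of $T$ and $s_1,\dots,s_L$. If $\omega_1\in T_\ell$, then $\omega_{L+1}\in T'_\ell$, by Lemma 3(ii).

Let $\alpha_T$ play $\sigma^T$ for $L$ stages, then $\sigma^{T'}$ for $L$ stages, and so on. It stores only a type and fewer than $L$ signals, so it is an automaton. By (14), the average payoff in each block has conditional expectation at least $f_T(x)$ under $\mathbf P_{x,\alpha_T}$. Hence $\gamma_n(x,\alpha_T)\ge f_T(x)-L/n$. By the strong law for bounded martingale differences, $\liminf_n\bar r_n\ge f_T(x)$ a.s. $\square$

**Proof of Proposition 1.** Let $b\in B^*$. By the definition of $Z_\ell(b)$, for $b$-a.e. $x$ we have $\omega(x)\in Z_\ell(b)$ for all $\ell\in\Lambda$ with $\ell\le G(x,b)$. Thus $f_{T(b)}(x)\ge G(x,b)-7\varepsilon$ for $b$-a.e. $x$. By Proposition 3,
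$$u(b)\ge\int G(x,b)\,b(dx)-7\varepsilon .$$
Integrate with respect to $m$, use the first assertion of Lemma 3, and let $\varepsilon\to0$. $\square$

## 6. The general case

**Proof of Theorem 1.** We show that the value is $v=u(b^\circ)$. By the definition of $u$, we have $\liminf_nv_n\ge v$.

For each $n$, take a strategy that is optimal in the $n$-stage problem. Let $\pi_n$ be the average over $t\le n$ of the law of $(b_t,a_t)$ under this strategy, starting from $b_1=b^\circ$. Then $\int r\,d\pi_n=v_n$. By Lemma 2, $(u(b_t))$ is a supermartingale, so $\int u\,d\pi_n\le v$. For every continuous $F$,
$$\Big|\int\big(P_aF(b)-F(b)\big)\,d\pi_n\Big|\le\frac{2\|F\|_\infty}n .$$

Take a subsequence along which $v_n$ tends to $\limsup_nv_n$ and $\pi_n$ converges weakly to some $\pi$. Since $P_a$ preserves continuity, $\pi$ is invariant. Proposition 1 and the lower semicontinuity of $u$ give
$$\limsup_nv_n=\int r\,d\pi\le\int u\,d\pi\le v .$$
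Hence $v_n\to v$.

Given $\varepsilon>0$, choose a function $f$ secured by an automaton $\alpha$, with $\int f\,db^\circ\ge v-\varepsilon/2$. Then
$$\liminf_n\gamma_n(\alpha)\ge v-\varepsilon/2\qquad\text{and}\qquad\mathbf E_\alpha\big[\liminf_n\bar r_n\big]\ge v-\varepsilon/2 .$$
For every strategy $\sigma$,
$$\gamma_\lambda(\sigma)=(1-\lambda)^2\sum_{n\ge1}n\lambda^{n-1}\gamma_n(\sigma).$$
This yields $\limsup_{\lambda\to1}v_\lambda\le v$ and $\liminf_{\lambda\to1}\gamma_\lambda(\alpha)\ge v-\varepsilon/2$. Since $\varepsilon$ is arbitrary, $v_\lambda\to v$. The automaton $\alpha$ is therefore Blackwell $\varepsilon$-optimal. $\square$

Theorem 3(a) follows from Theorem 1 and Lemma 1(b).

**Comment 3.** No special property of $b^\circ$ was used. When $\beta<1$, the conclusions of Theorem 1 hold for every initial belief $b\in\Delta(X)$, with value $u(b)$. In particular, they hold when the decision maker takes over a process that has been running for an unknown time, and has an arbitrary prior over its feasible pasts. The automaton, and the horizon beyond which it is $\varepsilon$-optimal, may depend on that prior.
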